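# When does the nonmonotone spectral projected gradient method minimize a convex function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With the monotone Armijo search, the gradient projection method minimizes every continuously differentiable convex function over every closed convex set. We determine exactly when the nonmonotone spectral projected gradient (SPG) methods of Birgin, Martínez and Raydan keep this property. Let $M$ be the memory of the line search, and call a run minimizing if the lower limit of its function values is the optimal value. For convex $C^1$ objectives on $R^n$, all runs of SPG1 are minimizing if and only if $n\le2$ or $M\le2$. All runs of SPG2 are minimizing if and only if $n\le2$ or $M=1$. Here a run may use any admissible backtracking factors. In particular, there is a $C^\infty$ convex function on $R^3$ that attains its minimum and on which the unconstrained method, with standard backtracking and any $M\ge3$, fails from an open set of starting points: the values stay away from the minimum and the gradients stay away from zero. For $M=2$ and no constraints, we prove that the whole sequence of iterates converges whenever a minimizer exists. None of the positive results assumes a Lipschitz gradient, uniform continuity or bounded level sets.

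*Keywords:* Spectral projected gradient method; Nonmonotone line search; Convex minimization; Global convergence; Counterexample

## 1. Introduction

We consider the problem

$$\min\{f(x):x\in\Omega\},\tag{1}$$

where $f:R^n\to R$ is convex and continuously differentiable, and $\Omega\subseteq R^n$ is nonempty, closed and convex.

For the gradient projection method with the Armijo rule and bounded trial steps, the theory of (1) needs no further hypothesis. The iterates converge to a solution if there is one, and in any case the function values tend to the infimum. See [8,20] for unconstrained problems and [3,16,26] for constrained ones.

In practice the monotone rule is often replaced by that of Grippo, Lampariello and Lucidi [14], which compares a trial value with the largest of the last $M$ function values. Raydan [23] combined this rule with the spectral steplength of Barzilai and Borwein [2]. Birgin, Martínez and Raydan [4,5] extended the combination to convex constraints in two versions, SPG1 and SPG2. The spectral steplength alone can cycle on a strongly convex function [9], so these methods rely on the line search for global convergence.

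Wang, Liu and Yang [25] studied SPG without boundedness assumptions. Their stationarity theorems require $\nabla f$ to be uniformly continuous on an open convex set containing the iterates. Their convex theory requires $\nabla f$ to be $L$-Lipschitz and the spectral steplength to be at most $1/(2L)$. It concludes that the iterates converge if (1) is solvable, and that otherwise $\liminf f(x_k)=\inf_\Omega f$. At the end of their Section 4 they note that the extra hypotheses are unnecessary for $M=1$, and suggest that they may be tied to the nonmonotone search. This raises a basic question. Does SPG minimize every smooth convex function, as the monotone method does?

Other work does not decide the question. The analyses in [10,15] use a Lipschitz gradient, and Kanzow and Mehlitz [19] assume that the objective is uniformly continuous on a level set. De Marchi [11] observed that weaker assumptions suffice for averaged reference values. Jia and Wang [18] recently proved, for the max rule and a locally Lipschitz gradient, that every accumulation point is stationary. Convergence of the iterates has been obtained under the Kurdyka–Łojasiewicz property [18,21,22]. These last results assume a bounded level set or the existence of an accumulation point.

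In this paper we answer the question for every dimension and every memory. The table shows whether $\liminf f(x_k)=\inf_\Omega f$ holds for all problems (1) and all runs.

| | $M=1$ | $M=2$ | $M\ge3$ |
|---|---|---|---|
| $n\le2$ | yes | yes | yes |
| $n\ge3$, SPG1 | yes | yes | **no** |
| $n\ge3$, SPG2 | yes | **no** | **no** |

The first column is the known monotone theory. The failure for $M\ge3$ already occurs without constraints, for a $C^\infty$ convex function that attains its minimum. It covers backtracking by a fixed factor, and safeguarded quadratic interpolation with the usual parameters. With a fixed factor and $M\ge4$, it also occurs when the safeguards on the spectral steplength are removed. The failure of SPG2 for $M=2$ uses constraints, and backtracking factors that we select within the interval allowed by the algorithm. Without constraints, memory two retains the full conclusion of the monotone theory: the iterates converge whenever a minimizer exists.

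Section 2 states the algorithms and the preliminary lemmas. Section 3 proves the positive entries of the table, and Section 4 proves convergence of the iterates for $M=2$. The counterexamples are in Section 5, and Section 6 contains final remarks.

## 2. Definitions and lemmas

Let $P_\Omega$ be the Euclidean projection onto $\Omega$, and let $N_\Omega(x)$ be the normal cone at $x$. We write $f_*=\inf_\Omega f\ge-\infty$, $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

The parameters are an integer $M\ge1$ and numbers $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$ and $0<\alpha_{\min}\le\alpha_{\max}<\infty$. Start with $x_0\in\Omega$ and $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$. At iteration $k$, put

$$F_k=\max\{f_j:\max(0,k-M+1)\le j\le k\}.$$

For $0<t\le\alpha_k$ the trial points are

$$\text{SPG1: }\ x_k(t)=P_\Omega(x_k-tg_k),\qquad \text{SPG2: }\ x_k(t)=x_k+\frac t{\alpha_k}\big(P_\Omega(x_k-\alpha_kg_k)-x_k\big).$$

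**Algorithm** (Birgin et al. [4]).

*Step 1.* Stop if $x_k$ solves (1). Otherwise set $t=\alpha_k$.

*Step 2.* Until

$$f(x_k(t))\le F_k-\gamma\langle g_k,x_k-x_k(t)\rangle,\tag{2}$$

multiply $t$ by a factor in $[\sigma_1,\sigma_2]$. Then set $t_k=t$ and $x_{k+1}=x_k(t_k)$.

*Step 3.* Let $s_k=x_{k+1}-x_k$. Take for $\alpha_{k+1}$ the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to the spectral quotient $\|s_k\|^2/\langle s_k,g_{k+1}-g_k\rangle$. The quotient is read as $+\infty$ if its denominator vanishes.

The two versions coincide when $\Omega=R^n$. A *run* is any sequence obtainable in this way. It is *minimizing* if it stops or if $\liminf f_k=f_*$. Below, runs are assumed infinite. We put

$$\ell_k=\|s_k\|,\qquad \delta_k=\langle g_k,x_k-x_{k+1}\rangle,\qquad T_N=\sum_{k<N}t_k .$$

In both versions we can write

$$x_{k+1}=x_k+\frac{t_k}a(p-x_k),\qquad p=P_\Omega(x_k-ag_k),\tag{3}$$

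with $a=t_k$ for SPG1 and $a=\alpha_k$ for SPG2. The first lemma is standard.

**Lemma 2.1.** *The sequence $\{F_k\}$ is nonincreasing. Moreover $\ell_k\le t_k\|g_k\|$, $\ell_k^2\le t_k\delta_k$, and for every $y\in\Omega$,*

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2t_k(f_k-f(y))+2\alpha_{\max}\delta_k.\tag{4}$$

**Proof.** The projection satisfies $\|p-x_k\|\le a\|g_k\|$ and $\|p-x_k\|^2\le a\langle g_k,x_k-p\rangle$. This gives the bounds on $\ell_k$. In particular $\delta_k\ge0$, so (2) gives $F_{k+1}\le F_k$. The projection also satisfies $\|p-y\|^2\le\|x_k-y\|^2+2a\langle g_k,y-p\rangle$. Now (4) follows from (3) and the convexity of $f$ and $\|\cdot\|^2$. □

If a run is not minimizing, there are $y\in\Omega$ and $\epsilon>0$ such that

$$f_k\ge f(y)+\epsilon\quad\text{for all }k.\tag{5}$$

In that case (2) and Lemma 2.1 give constants $\bar\delta,\bar\ell$ with $\delta_k\le\bar\delta$ and $\ell_k\le\bar\ell$. Also $\sum_k(F_k-F_{k+M})<\infty$.

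The next lemma uses a quantitative form of the backward induction in [14].

**Lemma 2.2.** *A run of either version is minimizing if $\{x_k\}$ is bounded, if $\{g_k\}$ is bounded, or if $M=1$.*

**Proof.** Assume (5). Suppose first that $\|x_k-y\|\le R$ for all $k$, and put $\kappa=\min\{1/\alpha_{\max},\epsilon/R^2\}$. For $0<a\le\alpha_{\max}$, the point $p=P_\Omega(x_k-ag_k)$ minimizes $\langle g_k,x-x_k\rangle+\|x-x_k\|^2/(2a)$ over $\Omega$. Comparison with $x_k+\kappa a(y-x_k)$ gives $\langle g_k,x_k-p\rangle\ge\kappa\epsilon a/2$. Hence, in both versions,

$$\langle g_k,x_k-x_k(t)\rangle\ge\kappa\epsilon t/2,\qquad\|x_k(t)-x_k\|\le t\|g_k\|.$$

Since $\nabla f$ is uniformly continuous on bounded sets, (2) holds for all $t$ below a positive threshold independent of $k$. Thus $\inf t_k>0$ and $\inf\delta_k>0$. This forces $F_k\to-\infty$, contrary to (5).

Suppose next that $\|g_k\|\le L$. Fix $k$, choose $j\in(k,k+M]$ with $f_j=F_{k+M}$, and put $E_i=F_k-f_i$. For $k\le i<j$ we have $\gamma\delta_i\le E_{i+1}$. Therefore, for every $\eta>0$,

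$$E_i\le E_{i+1}+L\ell_i\le E_{i+1}+L\sqrt{t_iE_{i+1}/\gamma}\le\eta t_i+\Big(1+\frac{L^2}{4\gamma\eta}\Big)E_{i+1}.$$

Apply this for $i=k+1,\dots,j-1$, each time with $\eta$ small relative to the coefficients already accumulated. For every $\eta>0$ we obtain a constant $C_\eta$, independent of $k$, with

$$\gamma\delta_k\le C_\eta(F_k-F_{k+M})+\eta\sum_{i=k+1}^{k+M-1}t_i.$$

For $M=1$ this holds without a bound on the gradients. Taking $\eta$ small and summing, we get $\alpha_{\max}\sum_{k<N}\delta_k\le C+\epsilon T_N$. By (4) and (5) the run is bounded, and the first case applies. □

When $M=2$, we use the notation

$$\Delta_k=(F_k-F_{k+2})/\gamma,\qquad e_k=F_{k+1}-f_k=\max\{f_{k+1}-f_k,0\}.$$

The series $\sum\Delta_k$ converges whenever $\{f_k\}$ is bounded below.

**Lemma 2.3.** *Let $M=2$. Then $\delta_k\le\Delta_k+e_{k+1}/\gamma$. If $e_k>0$, then $e_{k+1}=0$ and $\delta_k\le\Delta_k$.*

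**Proof.** By (2), $\gamma\delta_k\le F_k-f_{k+1}=\gamma\Delta_k+e_{k+1}$. If $e_k>0$, then $f_{k+1}=F_{k+1}\ge f_{k+2}$, so $e_{k+1}=0$. □

The last lemma is a version of the regularized maximum [12, Chapter I].

**Lemma 2.4.** *Let $A_0,A_1,\dots$ be affine functions and $p_0,p_1,\dots$ points of $R^n$. Put $G_{ij}=A_i(p_i)-A_j(p_i)$. Assume that*

(1) *for some $\kappa>0$, on each bounded set, $A_j\le A_0-\kappa$ for all but finitely many $j$;*

(2) *for each fixed $j$, $\inf_{i\ne j}G_{ij}>0$.*

*Then there is a $C^\infty$ convex function $f\ge\sup_jA_j$ that equals $A_i$ near $p_i$ for every $i$.*

**Proof.** The assumptions also give $\inf_{j\ne i}G_{ij}>0$ for each fixed $i$. Choose $\kappa_j\in(0,\kappa/3)$ with $3\kappa_j<\min\{G_{ij},G_{ji}\}$ for all $i\ne j$. Let $\theta_j$ be independent random variables with a smooth even density supported in $[-1,1]$, and set

$$f(x)=\mathbb E\max_j\,(A_j(x)+\kappa_j\theta_j).$$

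Locally only finitely many indices matter, so $f$ is a mollified finite maximum composed with an affine map. It is smooth and convex, and it majorizes every $A_j$. Near $p_i$ the maximum is always attained at the index $i$, so $f=A_i$ there. □

## 3. Convergence properties

We begin with low dimensions, where the memory plays no role.

**Theorem 3.1.** *If $n\le2$, every run of SPG1 or SPG2 is minimizing, for every $M$.*

**Proof.** It suffices to treat $n=2$, since an idle variable can be added. Assume (5) and translate so that $y=0$. By Lemma 2.2 the run is unbounded. Let $d$ be a limit of $x_k/\|x_k\|$ along a subsequence with $\|x_k\|\to\infty$.

The closed convex set $\{x\in\Omega:f(x)\le f_0\}$ contains the ray generated by $d$. Hence $d$ is a recession direction of $\Omega$, and $f$ is nonincreasing in the direction $d$ on every line parallel to $d$ [24, Section 8]. Use orthonormal coordinates $(u,z)$ with $d=(0,1)$, and write $x_k=(u_k,z_k)$.

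In (3), write $p=x_k-a(g+m)$ with $g=g_k$ and $m\in N_\Omega(p)$. Since $g_z\le0$ and $m_z\le0$, we have $p_z\ge z_k$. Thus $z_k$ is nondecreasing and tends to infinity.

Suppose that $z_k>0$ and $u_k>0$. From $\langle g,x_k\rangle\ge\epsilon$ we get $g_u>0$. If $p_u>u_k$, then $\langle m,p\rangle\ge0$ gives $m_u\ge0$, and hence $p_u<u_k$, which is absurd. Therefore $-\bar\ell\le u_{k+1}\le u_k$. The case $u_k<0$ is symmetric. So $|u_{k+1}|\le\max\{|u_k|,\bar\ell\}$ for all large $k$.

Thus the unit balls around the iterates lie in a half-strip $\{|u|\le U,\ z\ge z_0-1\}$. Since $f$ is nonincreasing in $z$, it is bounded above there. It follows that

$$\|g_k\|\le f(x_k+g_k/\|g_k\|)-f_k$$

is bounded. This contradicts Lemma 2.2. □

For $M=2$ the argument has two parts. First, a nonminimizing run travels only a negligible distance on steps with large gradients. Second, such a run needs many substantial drops in value, and after each drop it must travel a fixed distance. We separate the directions in which the run is bounded from the others. A related splitting is used for monotone gradient descent in [17].

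**Theorem 3.2.** *If $M=2$, every run of SPG1 is minimizing, for every $n$.*

**Proof.** Assume (5) with $y=0$. Write

$$x_k-x_{k+1}=t_k(g_k+m_k),\qquad m_k\in N_\Omega(x_{k+1}).$$

Then $\|m_k\|\le\|g_k\|$, because $t_k\|m_k\|$ is the distance from $x_k-t_kg_k$ to $\Omega$. Put $a_k=\langle g_k,x_k\rangle\ge\epsilon$ and $b_k=\langle m_k,x_{k+1}\rangle\ge0$. We have

$$\|x_k\|^2-\|x_{k+1}\|^2=2t_k(a_k+b_k-\delta_k)+\ell_k^2,$$

and therefore

$$\|x_N\|^2+2\sum_{k<N}t_k(a_k+b_k)\le\|x_0\|^2+2\sum_{k<N}t_k\delta_k\le\|x_0\|^2+2\bar\delta T_N.\tag{6}$$

The run is unbounded by Lemma 2.2, so $T_N\to\infty$. For any $A>0$, the gradient inequality at the point $Ag_k/\|g_k\|$ gives

$$a_k\ge A\|g_k\|-C_A,\qquad C_A=1+\max_{\|x\|\le A}f(x)-f(0).\tag{7}$$

Let $W=\{w:\sup_k|\langle w,x_k\rangle|<\infty\}$. This is a linear subspace. Let $\Pi$ be the orthogonal projection onto $W^\perp$. The vectors $w_k=x_k-\Pi x_k$ are bounded, say $\|w_k\|\le R$. Put $q_k=\|\Pi g_k\|+\|\Pi m_k\|$.

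*Step 1.* We show that

$$\sum_{k<N}t_kq_k=o(T_N).\tag{8}$$

Otherwise there are $v\in W^\perp$ and $c>0$ such that, for infinitely many $N$,

$$\sum_{k<N}t_k\big(\langle v,g_k\rangle_++\langle v,m_k\rangle_+\big)\ge cT_N.$$

Among the vectors $t_kg_k$ and $t_km_k$ with $k<N$, let $S_N$ be the sum of those having positive inner product with $v$. Let $S_N'$ be the sum of the others. By (6) and (7),

$$\|S_N\|=O(T_N),\qquad S_N+S_N'=x_0-x_N=o(T_N).$$

Along a subsequence, $S_N/T_N\to S$ and $S_N'/T_N\to-S$, where $\langle v,S\rangle\ge c$. For every $j$,

$$\langle g_k,x_j\rangle\le a_k+f_0-f(0),\qquad\langle m_k,x_j\rangle\le b_k,$$

and both right-hand sides are nonnegative. By (6), the numbers $\langle S_N,x_j\rangle$ and $\langle S_N',x_j\rangle$ are at most $CT_N$, with $C$ independent of $j$. Hence $|\langle S,x_j\rangle|\le C$ for all $j$. So $S\in W$, which contradicts $\langle v,S\rangle\ge c$.

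*Step 2.* Take $A=2R+2$ and $L=C_A$. We show that

$$\sum_{k<N,\ \|g_k\|\ge L}t_k\|g_k\|=o(T_N).\tag{9}$$

Put $h_k=\langle g_k,\Pi x_k\rangle+\langle m_k,\Pi x_{k+1}\rangle$. By (7),

$$h_k\ge a_k+b_k-2R\|g_k\|\ge2\|g_k\|-L.\tag{10}$$

We claim that $\liminf h_k\ge0$ along any sequence of indices on which $\|g_k\|<L$ and $q_k\to0$. Passing to a subsequence, we may assume

$$g_k\to g\in W,\quad m_k\to m\in W,\quad w_k\to w,\quad w_{k+1}\to w',\quad f_k\to\bar f.$$

For fixed $j$, the gradient and normal cone inequalities give

$$h_k\ge\langle g_k,x_j-w_k\rangle+f_k-f_j+\langle m_k,x_{j+1}-w_{k+1}\rangle.$$

The right-hand side tends to $\langle g,w_j-w\rangle+\bar f-f_j+\langle m,w_{j+1}-w'\rangle$. This expression tends to zero as $j$ runs through the same subsequence, which proves the claim.

The claim and (10) show that for each $\eta>0$ there is $C_\eta'$ with $h_k\ge-\eta-C_\eta'q_k$ whenever $\|g_k\|<L$. On the other hand,

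$$\|\Pi x_k\|^2-\|\Pi x_{k+1}\|^2\ge2t_k\langle g_k+m_k,\Pi x_{k+1}\rangle\ge2t_k(h_k-\bar\ell q_k).$$

By (8), $\limsup T_N^{-1}\sum_{k<N}t_kh_k\le0$. Since $h_k\ge\|g_k\|$ when $\|g_k\|\ge L$, and $\eta$ is arbitrary, (9) follows.

*Step 3.* By (6), $\sum_{k<N}t_k(\epsilon-\delta_k)\le\|x_0\|^2/2$. Hence

$$\bar\delta\sum_{k<N,\ \delta_k>\epsilon/2}t_k\ge\tfrac12\big(\epsilon T_N-\|x_0\|^2\big).$$

Let $J=\{k:\delta_k>\epsilon/2,\ \|g_k\|<L\}$. By (9) and $t_k\le\alpha_{\max}$, there is $c>0$ such that $J$ has at least $cT_N$ elements below $N$ for all large $N$.

Let $F_\infty=\lim F_k$. For large $k\in J$, Lemma 2.3 gives $e_k=0$, and (2) gives $f_{k+1}\le F_\infty-\gamma\epsilon/4$. Let $j>k$ be the first index with $e_j=0$ and $\|g_j\|<L$. It is no larger than the next element of $J$. Since $f_j=F_{j+1}\ge F_\infty$, convexity gives

$$\sum_{k<i<j}\ell_i\ge\|x_j-x_{k+1}\|\ge\frac{\gamma\epsilon}{4L}.$$

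These index intervals are disjoint, and every index in them has $e_i>0$ or $\|g_i\|\ge L$. The steps of these two kinds with $i<N$ therefore have total length at least a fixed positive multiple of $T_N$.

However, by Lemmas 2.1 and 2.3, the first kind has total length at most $(T_N\sum_i\Delta_i)^{1/2}$. By (9), the second kind has total length $o(T_N)$. This is a contradiction. □

## 4. Global convergence

In this section $\Omega=R^n$ and $M=2$. Then $\delta_k=\ell_k\|g_k\|$, and for every $y$,

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2t_k(f_k-f(y))+\ell_k^2.\tag{11}$$

Since $\ell_k^2=t_k\delta_k$, the distance to $y$ does not increase if $\delta_k\le2(f_k-f(y))$.

We aim at quasi-Fejér convergence, as in [8]. The difficulty is that a step ending at an index $m$ with $e_m>0$ is not controlled by the decrease of $F_k$. We shall compare it with an earlier step that is controlled.

Write $\Delta[i,m)=\sum_{k=i}^{m-1}\Delta_k$. Telescoping gives

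$$F_i-F_{m+1}\le\gamma\Delta[i,m)\qquad(i<m).\tag{12}$$

If $e_m>0$, its *parent* $\pi(m)$ is the largest $i<m$ with $e_i\ge e_m/2$, when such an index exists. Put $I_m=[\pi(m),m)$. The definition implies

$$j<j',\quad I_j\cap I_{j'}\ne\emptyset\quad\Longrightarrow\quad e_{j'}>2e_j.\tag{13}$$

**Lemma 4.1.** *There are $c,C>0$, depending only on $\gamma$, such that if $i=\pi(m)$ and $\Delta[i,m)\le ce_m$, then $\ell_{m-1}\le C\ell_i$.*

**Proof.** Put

$$q=8/\gamma,\qquad\Gamma=(9/\gamma)^{2q},\qquad C=4\Gamma,\qquad c=1/(16\Gamma Cq).$$

We use strong induction on $m-i$. Write $e=e_m$, $d_k=\|x_k-x_i\|$ and $\Lambda=\max_{i\le k\le m}d_k$.

For $i<k<m$ we have $e_k<e/2$, so

$$f_k-f_m=F_{k+1}-F_{m+1}+e-e_k\ge e/2.$$

Convexity gives $\|g_k\|\ge e/(4\Lambda)$. By Lemma 2.3,

$$\sum_{i<k<m,\ e_k>0}\ell_k\le\frac{4\Lambda}e\Delta[i,m)\le4c\Lambda.\tag{14}$$

Let $J=\{j\in(i,m]:e_j\ge\gamma e/4\}$. Each $j\in J$ has $e_j\le e$, so it has a parent $\pi(j)\ge i$. By (13), for every $k$,

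$$\sum_{j\in J:\ k\in I_j}\frac1{e_j}\le\frac qe.\tag{15}$$

In particular, $k$ belongs to at most $q$ of these intervals.

Call $j\in J$ *regular* if $\pi(j)>i$ and $\Delta[\pi(j),j)\le ce_j$. At most $q$ elements of $J$ have parent $i$. By (15), the number that violate the second condition is at most

$$\sum_{j\in J}\frac{\Delta[\pi(j),j)}{ce_j}\le\frac q{ce}\Delta[i,m)\le q.$$

So at most $2q$ elements are not regular. The induction hypothesis applies to the regular ones. Each index is the parent of at most $q$ of them, so (14) gives

$$\sum_{j\text{ regular}}\ell_{j-1}\le C\sum_{j\text{ regular}}\ell_{\pi(j)}\le4Cqc\Lambda.\tag{16}$$

Now consider $i<k<m$ with $e_k=0$. By (12),

$$f_k-f_i=F_{k+1}-F_{i+1}+e_i\ge e/4.$$

If $\delta_k\le e/2$, then (11) gives $d_{k+1}\le d_k$. If $\delta_k>e/2$, then Lemma 2.3 gives $k+1\in J$ and $\delta_k\le2e/\gamma$. As $\|g_k\|\ge e/(4d_k)$, we obtain $\ell_k\le8d_k/\gamma$, and hence $d_{k+1}\le9d_k/\gamma$.

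Starting from $d_{i+1}=\ell_i$, the distance can therefore grow in only two ways. It can increase by one of the lengths counted in (14) or (16). Or, at most $2q$ times, it can be multiplied by at most $9/\gamma$. Thus

$$\Lambda\le\Gamma\big(\ell_i+4c(1+Cq)\Lambda\big)\le\Gamma\ell_i+\Lambda/2.$$

It follows that $\ell_{m-1}\le2\Lambda\le C\ell_i$. □

**Theorem 4.1.** *Let $\Omega=R^n$ and $M=2$. If $f$ has a minimizer, every run converges to a minimizer. Otherwise $\liminf f(x_k)=\inf f$.*

**Proof.** The second statement follows from Theorem 3.2. Suppose that $f$ has a minimizer, and put $E_k=F_k-f_*>0$. Note that $e_k\le E_k\le E_0$.

If $m$ has a parent, then

$$\ell_{m-1}^2\le C'\Delta[\pi(m),m),\tag{17}$$

with $C'$ depending only on $\gamma$ and $\alpha_{\max}$. Indeed, when Lemma 4.1 applies,

$$\ell_{m-1}^2\le C^2\ell_{\pi(m)}^2\le C^2\alpha_{\max}\Delta_{\pi(m)}.$$

When it does not apply, we have $e_m<\Delta[\pi(m),m)/c$, and we use $\ell_{m-1}^2\le\alpha_{\max}(\Delta_{m-1}+e_m/\gamma)$.

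Only finitely many $m$ with $e_m>0$ lack a parent, since each such $e_m$ exceeds twice every earlier $e_i$.

Call $m$ *deep* if $e_m\ge\gamma E_m$. For deep indices $j<j'$ we have $e_{j'}\le E_j\le e_j/\gamma$. By (13), each $k$ lies in at most $1+\log_2(1/\gamma)$ intervals $I_m$ with $m$ deep. Summing (17), we obtain

$$\sum_{k\in K}\ell_k^2<\infty,\qquad K=\{k:\delta_k\le2\Delta_k\ \text{ or }\ k+1\text{ is deep}\}.$$

If $k\notin K$, Lemma 2.3 gives $e_k=0$ and

$$\delta_k<2e_{k+1}/\gamma<2E_{k+1}=2(f_k-f_*).$$

By (11), the squared distance to any minimizer does not increase for $k\notin K$, and it increases by at most $\ell_k^2$ for $k\in K$. Hence it converges. The run is bounded, so by Lemma 2.2 one of its cluster points is a minimizer. The distance to this point converges, and its limit must be zero. □

## 5. Failure of the algorithm

As in other counterexamples for descent methods, such as [7,13], we prescribe a trajectory and fit the function to it.

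Replacing $f$ by $f/a$, and multiplying all steplengths and safeguards by $a$, leaves a run unchanged. We may therefore assume $\alpha_{\min}=1$.

We consider two kinds of backtracking, each with a fixed $\beta\in[\sigma_1,\sigma_2]$.

- **(B1)** The factor is always $\beta$.
- **(B2)** The factor is any number in $[\sigma_1,\sigma_2]$, but it equals $\beta$ whenever the quadratic interpolation factor

$$\theta=\frac{\delta}{2\big(f(x_k(t))-f_k+\delta\big)},\qquad\delta=\langle g_k,x_k-x_k(t)\rangle,$$

is less than $\sigma_1$.

Rule (B2) includes safeguarded interpolation, with either clipping or bisection as the fallback. The customary values $\gamma=10^{-4}$ and $\sigma_1=0.1$ (see [4,6]) satisfy the condition $\gamma<\sigma_1$ below.

**Theorem 5.1.** *Fix $\gamma,\sigma_1,\sigma_2,\alpha_{\min},\alpha_{\max}$ and $\alpha_0$. Use (B1), or use (B2) with $\gamma<\sigma_1$. There are a $C^\infty$ convex function $f:R^3\to R$ that attains its minimum and a nonempty open set $U$ such that, for $\Omega=R^3$, every $M\ge3$ and every $x_0\in U$,*

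$$\inf_kf(x_k)>\min f,\qquad\inf_k\|\nabla f(x_k)\|>0,\qquad\|x_k\|\to\infty.\tag{18}$$

The run will jump back and forth in the third coordinate while drifting along a parabola in the first two. After each jump it takes a very short step up a steep wall. This restores a high reference value at almost no cost, so the next jump is accepted.

**Proof.** *Step 1: the trajectory.* Write $x=(u,z,w)$. For a large $k_0$ and all $k\ge0$, define

$$u_k=(k+k_0)^{1/5},\qquad h_k=u_{k+1}-u_k,\qquad X_k=(u_k,u_k^2,(-1)^k),$$

$$\nu_k=(2u_k,-1,0),\qquad\rho_k(x)=\langle\nu_k,x-X_k\rangle=u^2-z-(u-u_k)^2,$$

$$\eta_k=2h_k^2/\|\nu_k\|^2,\qquad b_k=X_k-X_{k+1}-\eta_k\nu_k.$$

Then $\langle\nu_k,b_k\rangle=-h_k^2$, and

$$b_k=\big(-h_k-2u_k\eta_k,\ \ u_k^2-u_{k+1}^2+\eta_k,\ \ 2(-1)^k\big).$$

For large $k_0$, the first two coordinates of $b_k$ are negative and increase strictly to zero. For the first coordinate, this holds because $h_k$ and $u_k/(4u_k^2+1)$ decrease. For the second, the second difference of $u_k^2$ is asymptotic to $-\frac6{25}(k+k_0)^{-8/5}$, whereas $\eta_k=O((k+k_0)^{-2})$.

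By smooth monotone interpolation of their derivatives, choose $C^\infty$ convex functions $\phi_1,\phi_2$ with

$$\phi_1'(u)=(b_k)_1+u-u_k\ \text{ near }u_k,\qquad\phi_2'(z)=(b_k)_2+z-u_k^2\ \text{ near }u_k^2.$$

Both functions are strictly decreasing. Their total decrease beyond $u_0$ and $u_0^2$, respectively, is at most

$$\sum_k|(b_k)_1|h_k+\sum_k|(b_k)_2|(u_{k+1}^2-u_k^2)=O(k_0^{-1/5}).$$

Normalize both to have infimum zero. Choose also an even $C^\infty$ convex function $\phi_3$ with $\phi_3(1)=0$ and $\phi_3'(w)=w+1$ near $1$. Then $-2<\phi_3(0)<0$. Put

$$\phi(x)=\phi_1(u)+\phi_2(z)+\phi_3(w).$$

Fix $k_0$ so large that $0<\phi(X_k)<1$, and that the first two coordinates of $b_k$ and of $X_{k+1}-X_k$ form vectors of norm at most $1/4$. There is an open ball $U_k$ about $X_k$, of radius at most $1/4$, on which

$$x-\nabla\phi(x)=X_k-b_k,\qquad0<\phi<1,\qquad\rho_j<0\quad(j\ne k).\tag{19}$$

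*Step 2: the form of $f$.* Let $\Theta$ be a $C^\infty$ convex nondecreasing function that is the identity on $[0,\infty)$ and is constant on $(-\infty,\phi_3(0)/2]$. This constant is negative. We take

$$f=\Theta\Big(\phi+\sum_k\chi_k\circ\rho_k\Big),$$

where each $\chi_k$ is nonnegative, convex, $C^\infty$, and zero on $(-\infty,0]$.

Since $\rho_k\to-\infty$ uniformly on bounded sets, the sum is locally finite. Thus $f$ is convex and $C^\infty$. It attains its negative minimum at $(u,u^2,0)$ for all large $u$. Whatever the choice of the $\chi_k$,

$$f>-2,\qquad f\ge\phi+\chi_k\circ\rho_k,\qquad f=\phi+\chi_k\circ\rho_k\ \text{ on }U_k.\tag{20}$$

On $U_k$ we have $f>0$ and $|\partial f/\partial w|\ge1$. It remains to choose the $\chi_k$ so that the run has the form

$$Y_0,\ Z_0,\ X_1,\ Y_1,\ Z_1,\ X_2,\ \dots,\qquad Y_k,Z_k\in U_k.$$

*Step 3: the walls.* Choose $H\ge11$ with $H+4<(H-2)/\gamma$. For (B2), require also $H+4<\sigma_1(H-2)/\gamma$. Put $H_k=H+2^{-k-1}$. We shall have $f(Y_k)=H_k$, so all reference values lie between $H$ and $H+1$.

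For $k\ge1$, let $\alpha$ be the initial trial steplength at $X_k$. Step 5 shows that $\alpha=1$. Choose $\tau_k\in\{\alpha\beta^j:j\ge1\}$ so small that

$$Y_k:=X_k-\tau_kb_k\in U_k,\qquad\gamma\tau_k\|b_k\|^2<H_{k-1}-H_k,\qquad\eta_kr_k\le1,$$

where $r_k=\rho_k(Y_k)=\tau_kh_k^2>0$. For $k=0$, take any small $\tau_0>0$ that meets the first and third conditions.

For a large number $K$, depending on $k$, choose $\chi_k$ such that

- $\chi_k=0$ on $(-\infty,r_k/4]$;
- $\chi_k'=\eta_k$ on $[r_k/2,\ r_k-(H+2)/K]$;
- $\chi_k'=K$ near $r_k$, and $\chi_k(r_k)=H_k-\phi(Y_k)$.

This is possible. On the last interval, of length $(H+2)/K$, the required increase of $\chi_k$ lies in $(H-2,H+1)$. For large $K$ it is therefore strictly between $\eta_k(H+2)/K$ and $H+2$.

Call the part of $U_k$ where $r_k/2<\rho_k<r_k-(H+2)/K$ the *foot* of the wall. By (19) and (20), on the foot,

$$f<2,\qquad x-\nabla f(x)=X_{k+1}.\tag{21}$$

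*Step 4: the line searches.* We use only (20), so later choices of walls do not affect the verification.

At $X_k$ the gradient is $b_k$. For $\tau_k/\beta\le t\le\alpha$,

$$f(X_k-tb_k)\ge-2+Kr_k(1/\beta-1).$$

For large $K$, all these trials are rejected and have $\theta<\sigma_1$. Backtracking thus reaches $\tau_k$. This trial is accepted, because $M\ge3$ keeps $Y_{k-1}$ in memory. The next iterate is $Y_k$.

At $Y_k$ the gradient is $G=\nabla\phi(Y_k)+K\nu_k$. Parametrize the trials by $\delta=t\|G\|^2$. Every trial with $\delta\ge(H+3)/\gamma$ is rejected, since $f>-2$. Uniformly for $H+4\le\delta\le(H+3)/\gamma$, as $K\to\infty$,

$$\|tG\|=O(K^{-1}),\qquad K\big(r_k-\rho_k(Y_k-tG)\big)-\delta\to0.\tag{22}$$

For large $K$, all these trial points lie in the foot. By (21), those with $\delta$ in the interval $I=(H+4,(H-2)/\gamma)$ are accepted.

The first trial value of $\delta$ depends continuously on $K$ and tends to infinity with $K$. For (B1), we can therefore choose $K$ arbitrarily large so that one trial value lies in $I$. For (B2), the choice of $H$ prevents the trials from skipping $I$. In either case the accepted point $Z_k$ lies in the foot.

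At $Z_k$, the unit step leads to $X_{k+1}$ by (21). It is accepted, because $Y_k$ is in memory and

$$f(X_{k+1})+\gamma\|Z_k-X_{k+1}\|^2<1+9<H.$$

*Step 5: the spectral quotients.* Let $s$ denote a step and $\zeta$ the corresponding gradient difference. For the three kinds of step, $\langle s,\zeta\rangle-\|s\|^2$ equals, respectively,

$$Kr_k,\qquad(K-\eta_k)(r_k-\rho_k(Z_k)),\qquad\langle X_{k+1}-Z_k,b_{k+1}\rangle.$$

All three are positive. For the last one, note that the two vectors are within distances $1$ and $1/4$ of $(0,0,2(-1)^{k+1})$. So every spectral quotient lies in $(0,1)$, and Step 3 of the algorithm returns $\alpha_{\min}=1$.

This proves (18) for $x_0=Y_0$. The strict inequalities used for the first line search, and for acceptance of the step from $X_1$, persist when $x_0$ is near $Y_0$. The first iterate still lies in the foot, so the second is exactly $X_1$. Hence (18) holds on a neighborhood $U$ of $Y_0$. □

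The lower safeguard is active in this example, but it is not the cause of the failure.

**Corollary 5.1.** *Use (B1), and take $\alpha_{k+1}$ to be the spectral quotient itself, without safeguards. For any $\gamma\in(0,1)$ and $\alpha_0>0$, there are a $C^\infty$ convex function on $R^3$ that attains its minimum and a starting point for which (18) holds for every $M\ge4$.*

**Proof.** Repeat the construction inductively, starting at $Y_0$. The quotient $\alpha>0$ at $X_k$ is determined before $\tau_k$ and $\chi_k$ are chosen. At $Y_k$, for $k\ge1$, the quotient is

$$\frac{\|Y_k-X_k\|^2}{\|Y_k-X_k\|^2+Kr_k}.$$

The first trial value of $\delta$ is still continuous in $K$ and tends to infinity. So the first two line searches go through as before, and $Z_k$ does not depend on later walls.

By (22) and Step 5, the quotient at $Z_k$ is $O(K^{-2})$. The distance from $Z_k$ to the boundary of the foot is at least a fixed multiple of $K^{-1}$. For large $K$, the next trial point $Z_k'$ therefore lies in the foot, and it is accepted because $f(Z_k')<2\le H-9$.

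By (21), the next quotient is exactly $1$. The following step reaches $X_{k+1}$ and is accepted. The cycle now has four steps, and $M\ge4$ keeps $Y_k$ in memory throughout it. □

**Remark.** In Theorem 5.1, after normalization, the Hessian at every iterate of the run from $Y_0$ is the identity. With $\alpha_0=1$, this is therefore also a run of the nonmonotone Newton method of [14]. Without constraints, (2) is also the acceptance test of the proximal methods in [18,19,27]. Thus the uniform continuity hypotheses in [25, Theorems 3.1 and 3.2] and [19, Proposition 4.1] cannot be replaced by convexity, $C^\infty$ smoothness and solvability together.

We next show that Theorem 3.2 does not extend to SPG2. In this example we use the freedom in Step 2 of the algorithm to select the backtracking factors.

**Theorem 5.2.** *Fix $\gamma,\sigma_1,\sigma_2,\alpha_{\min},\alpha_{\max}$, and let $M\ge2$. There are a closed convex set $\Omega\subset R^3$ and a $C^\infty$ convex function $f:R^3\to R$ such that (1) is solvable and some run of SPG2 is not minimizing.*

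**Proof.** *Step 1: the feasible set.* For large real $r$, put $r^+=r+r^{-9}$ and

$$Y(r)=(r^2,r^4,0),\qquad\nu(r)=(2r^{-1},-r^{-3},1),\qquad\xi(r)=(2,-r^{-2},-1),$$

$$X(r)=Y(r)+8r^{-9}\xi(r),\qquad d(r)=r^{12}\big(X(r^+)-Y(r)\big),\qquad Q=Y+d.$$

Define

$$K=-\frac{\langle d,Q'\rangle}{\langle\nu,Q'\rangle},\qquad m=K\nu+d,$$

so that $\langle m,Q'\rangle=0$. All these functions are rational in $r$, so their leading terms may be differentiated. Coordinatewise, as $r\to\infty$,

$$d\sim Q\sim(2r^4,4r^6,-8r^3),\qquad Q'\sim(8r^3,24r^5,-24r^2),$$

$$K\sim3r^9,\qquad m\sim(6r^8,r^6,3r^9).$$

Put $\mu=m/m_3$. On some half-line $[r_0,\infty)$, the functions $\mu_1,\mu_2$ are positive and decreasing, and $Q_1,Q_2$ are increasing. Hence, for $r,\rho\ge r_0$,

$$\langle\mu(r),Q(\rho)-Q(r)\rangle=\int_r^\rho\sum_{i=1}^2\big(\mu_i(r)-\mu_i(\omega)\big)Q_i'(\omega)\,d\omega\ge0.$$

Define

$$\Omega=\{x:\langle\mu(r),x-Q(r)\rangle\ge0\ \text{ for all }r\ge r_0\}.$$

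Then $Q(r)\in\Omega$, and $-m(r)$ is normal to $\Omega$ there. Thus

$$P_\Omega\big(Y(r)-K(r)\nu(r)\big)=Q(r).\tag{23}$$

Also $\langle\mu,Q\rangle\sim-\frac83r^3$. For large $r_0$, the set $\Omega$ therefore contains $\{(u,z,w):u\ge0,\ z\ge0,\ w\ge-1\}$. We increase $r_0$ below as needed.

*Step 2: the function.* Let $r_{k+1}=r_k^+$, so that $r_k\to\infty$. A subscript $k$ now denotes evaluation at $r_k$. Choose $H$ and $\epsilon\in(0,1/2)$ with

$$24\gamma<H,\qquad H+2\epsilon<24\min\{1,\gamma/\sigma_2\},\qquad\epsilon<23(1/\sigma_2-1).$$

Put $H_k=H+48/r_k$, which is less than $H+\epsilon$ for large $r_0$. Define

$$A_k(x)=H_k+K_k\langle\nu_k,x-Y_k\rangle,\qquad B_k(x)=r_k^{-2}\langle\xi_k,x-X_k\rangle.$$

We apply Lemma 2.4 to the constant $-\epsilon$ at the origin, to $A_k$ at $Y_k$, and to $B_k$ at $X_k$.

On bounded sets, $A_k\to-\infty$ and $B_k\to-1$ uniformly. At the origin, all these functions are less than $-\epsilon$. Direct calculation gives

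$$A_k(Y_j)=H_k-K_kr_k^{-3}(r_j^2-r_k^2)^2,$$

$$A_k(X_j)=A_k(Y_j)+8K_kr_j^{-9}\langle\nu_k,\xi_j\rangle,$$

$$r_k^2B_k(X_j)=-r_k^{-2}(r_j^2-r_k^2)^2+8\big(\psi(r_j)-\psi(r_k)\big),$$

where $\psi(r)=5r^{-9}+r_k^{-2}r^{-11}$. For large $r_0$ we have $K_k\ge2r_k^9$, and the following four statements hold.

(a) $A_k(Y_j)<H_j$ for $j\ne k$. This is clear for $j<k$. For $j>k$, the subtracted term is at least $8r_k^{-1}(r_j-r_k)$, while $H_k-H_j\le48r_k^{-2}(r_j-r_k)$.

(b) $A_k(X_j)<0$ for all $j$. We have $\langle\nu_k,\xi_j\rangle=-1+O(1/r_0)$. If $|r_j-r_k|\ge1$, already $A_k(Y_j)<0$. Otherwise the added term is $-24+o(1)$, uniformly as $r_0\to\infty$, while $H_k<24-\epsilon$.

(c) $B_k(X_j)<0$ for $j\ne k$. This is clear for $j>k$. For $j<k$, the first term is at most $-r_j^{-9}(r_k-r_j)$, and the second is at most $368r_j^{-10}(r_k-r_j)$.

(d) $B_k(Y_j)=-r_k^{-4}(r_j^2-r_k^2)^2-8r_k^{-11}\|\xi_k\|^2<0$ for all $j$.

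For fixed $k$, both $A_k$ and $B_k$ tend to $-\infty$ along $\{X_j\}$ and $\{Y_j\}$. Thus Lemma 2.4 applies. The resulting function $f$ has minimum $-\epsilon$ at $0\in\Omega$, and

$$f(Y_k)=H_k,\qquad\nabla f(Y_k)=K_k\nu_k,\qquad f(X_k)=0,\qquad\nabla f(X_k)=r_k^{-2}\xi_k.$$

*Step 3: the run.* We check that $Y_0,X_1,Y_1,X_2,\dots$ is a run with every $\alpha_k=1$. Its reference values lie between $H$ and $H+\epsilon$.

The intervals $[\sigma_1^j,\sigma_2^j]$ overlap for large $j$, so every sufficiently small $t>0$ is a product of admissible factors. It therefore suffices to show that the intended $t$ is accepted and that every trial in $[t/\sigma_2,1]$ is rejected.

At $Y_k$ the trial points are $Y_k+td_k$, by (23). The value $t=r_k^{-12}$ gives $X_{k+1}$, with

$$K_k\langle\nu_k,Y_k-X_{k+1}\rangle=24+o(1).$$

It is accepted since $24\gamma<H$. For $t\ge r_k^{-12}/\sigma_2$, the right-hand side of (2) is at most $H+\epsilon-24\gamma/\sigma_2+o(1)<-\epsilon$. These trials are rejected.

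At $X_k$, the point $X_k-r_k^{-2}\xi_k$ is feasible, so the trial points are $X_k-tr_k^{-2}\xi_k$. The value $t=8r_k^{-7}$ gives $Y_k$. It is accepted, because $Y_{k-1}$ is in memory and

$$8r_k^{-11}\|\xi_k\|^2\le48r_k^{-11}\le H_{k-1}-H_k.$$

For $t\ge8r_k^{-7}/\sigma_2$, the trial value is at least that of $A_k$. This is at least $H+23(1/\sigma_2-1)>H+\epsilon$, so these trials are rejected.

Finally, for both kinds of step, the length is $o(1)$ and the denominator of the spectral quotient is $24+o(1)$. For large $r_0$, the algorithm thus always returns $\alpha_{\min}=1$. All function values on the run are nonnegative, while $f_*=-\epsilon$. □

Both examples extend to $n>3$ by adding idle variables. Combining them with Lemma 2.2 and Theorems 3.1 and 3.2 gives the classification.

**Corollary 5.2.** *Fix $\gamma,\sigma_1,\sigma_2,\alpha_{\min},\alpha_{\max}$, the dimension $n$ and the memory $M$.*

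(1) *All runs of SPG1 on all problems (1) are minimizing if and only if $n\le2$ or $M\le2$.*

(2) *All runs of SPG2 on all problems (1) are minimizing if and only if $n\le2$ or $M=1$.*

*Both equivalences remain true if only solvable problems with $C^\infty$ objectives are considered.*

## 6. Final remarks

The examples have unbounded level sets, as Lemma 2.2 requires, and their walls are tuned to the parameters. They identify the limits of the convergence theory and do not describe typical numerical behavior.

A small change in the test removes the failure. Replace $F_k$ in (2) by $\eta F_k+(1-\eta)f_k$ with a fixed $\eta\in[0,1)$, a reference value of the kind proposed in [1]. Then, for $i\ge k$,

$$F_k-f_{i+1}\ge(1-\eta)(F_k-f_i)+\gamma\delta_i,$$

and hence $F_k-F_{k+M}\ge(1-\eta)^{M-1}\gamma\delta_k$. Thus $\sum\delta_k<\infty$ whenever the values are bounded below. By (4) and the first part of the proof of Lemma 2.2, every run is then minimizing, and it converges if (1) is solvable. This holds for both versions and for all $n$ and $M$.

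Three questions are not settled here. We have not proved convergence of the iterates for constrained SPG1 with $M=2$. We do not know whether Theorem 5.2 holds for $M=2$ with a fixed backtracking factor. Finally, our positive results use convexity of $f$ on all of $R^n$, and do not cover the pseudo-convex and quasi-convex objectives considered in [25].
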